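# Expectation Consistency Is Exact for Rotationally Invariant Fermions at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation-consistent (EC) approximation is conjectured to be exact for classical rotationally invariant models in their replica symmetric phases. We prove that for fermions no restriction on the phase is needed. We consider sums of arbitrary on-site Hamiltonians written in independent Haar-distributed bases. At every positive temperature and every interaction strength, the free entropy converges to the EC functional at a solution of the EC equations, and local correlation functions are mixtures of solutions with that value. A variational formula determines the value. The Hubbard model with rotationally invariant hopping is a special case, for which we obtain dynamical mean-field theory with any compactly supported density of states.

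## 1 Introduction

### 1.1 Background and related works

Building on [GY91, PP95], Maillard, Foini, Lage Castellanos, Krzakala, Mézard and Zdeborová [MFL+19] resummed the high-temperature expansion of models with rotationally invariant couplings. They identified the result with adaptive TAP, vector approximate message passing and the EC scheme of [OW05]. In that scheme each factor of the model sees the others through a Gaussian surrogate, and the surrogates are fixed by matching moments. They conjectured that it is exact in every replica symmetric phase.

For Ising spins this is known at high temperature [FW21, FLS22, FMWW26]. At low temperature glassy phases appear and a different formula is needed [Ope26].

The scheme also makes sense for fermions, where a Gaussian surrogate is a free bath. With one interacting factor and one quadratic factor it becomes dynamical mean-field theory (DMFT) [MV89, GKKR96]. The usual derivations of DMFT proceed order by order, as in [MFL+19]. Its main uses are at strong coupling, where the equations can have several solutions and the path integral has no positive weight.

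Rigorous results nearby include the non-interacting case [NS95], the existence of solutions for an approximate impurity solver [CKP24], and the high-dimensional dynamics of lattice bosons [FPP25]. The closest work is the quantum cavity method of [SZ26]. It treats the Sachdev–Ye-Kitaev model, whose couplings are independent, at all temperatures, and reviews earlier proofs for that model.

We treat arbitrary spectra and any number of non-Gaussian factors. We borrow the cavity increments of [ASS03], the recursive construction of Haar matrices [DS87], the projection method of [Mor65] and the link between passivity and equilibrium [PW78]. A representation of the free entropy as a critical value is known for non-convex classical spin glasses [CM23].

### 1.2 Structure of the paper and summary of the results

Majorana operators are self-adjoint, square to one and anticommute. Fix $k\ge2$ and even integers $m\ge2$, $m'\ge0$. A *site Hamiltonian* is an even self-adjoint polynomial $V(\gamma,b)$ in $m+m'$ Majorana operators. Let $\mathcal V$ be the set of those with norm at most $\kappa/2$.

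**Model F (rotationally invariant fermions).** *Take columns $\gamma_1,\dots,\gamma_N$ of $m$ Majorana operators, and put $\gamma(f)=\sum_jf_j\gamma_j$. For $a\le k$ and $i\le N$, take $m'$ further "private" operators $b_{a,i}$. With $O_1,\dots,O_k$ independent and Haar distributed on $O(N)$, set*
$$H=\sum_{a=1}^kH_a,\qquad H_a=\sum_{i=1}^NV_{a,i}\big(\gamma(O_ae_i),b_{a,i}\big),\qquad Z_N=\operatorname{Tr}e^{-\beta H}.$$
*The $V_{a,i}\in\mathcal V$ are deterministic and may depend on $N$. For each $a$, their empirical law converges to a law $p_a$.*

- **The EC equations.** Sec. 2 states the results. Theorem 1 says that EC is exact for Model F. Theorem 2 determines the free entropy when there are several solutions.
- **The cavity step.** In Sec. 3 we add one mode. The fields involved satisfy canonical anticommutation relations, and equilibrium then forces them to be Gaussian. This replaces the assumption of replica symmetry.
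- **The free entropy.** In Sec. 4 we show that the equations allow finitely many values, and that the cavity increments cannot descend from one to another.
- **The selection of a solution.** In Sec. 5 we prepare trial states by a slow process. The second law on a closed cycle and a degree argument keep the process near a prescribed solution, even an unstable one.
- **Diagrammatics.** The operator bounds on tree diagrams used throughout are proved in Sec. 6.

## 2 Expectation consistency for fermions

We fix $\beta>0$ and put $\omega_n=(2n+1)\pi/\beta$ for $n\ge0$. For two columns of operators, $\{X,Y^T\}$ is the matrix of anticommutators. We use the standard theory of KMS states and their bounded perturbations [BR, §5.3–5.4].

### 2.1 Impurity models

A *bath* is a pair $\Delta=(h,K)$. Here $h$ is a real antisymmetric $m\times m$ matrix, and $K_{cc'}(s)=(e^{sD}\eta_c,\eta_{c'})$ for an orthogonal group $e^{sD}$ and vectors $\eta_1,\dots,\eta_m$ in a real Hilbert space. Baths can be added. We write
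$$\Delta(z)=h+\int_0^\infty e^{-zs}K(s)\,ds,\qquad\operatorname{Re}z>0.$$

Regard $\eta(s)=e^{sD}\eta$ as self-adjoint operators that anticommute with $\gamma,b$ and satisfy $\frac12\{\eta(s),\eta(s')^T\}=K(s-s')$. The dynamics that shifts $\eta$ and fixes $\gamma,b$ has a unique even KMS state, which is quasi-free [Ara71]. The *impurity model* $(V,\Delta)$ is its perturbation by $V+T$, where
$$T=\tfrac i2\gamma^T\eta-\tfrac i4\gamma^Th\gamma,\qquad i[T,\gamma]=\eta-h\gamma.\tag{1}$$
It also has a unique even KMS state $\langle\cdot\rangle_{V,\Delta}$.

Let $Z[V,\Delta]$ be its partition function relative to the uncoupled bath, that is, $2^{(m+m')/2}$ times the mass of the unnormalized perturbed state. Its Green function is
$$G[V,\Delta](z)=\int_0^\infty e^{-zs}\,\tfrac12\langle\{\gamma(s),\gamma^T\}\rangle_{V,\Delta}\,ds.$$
Without $V$ and $b$ we have a *free impurity*, for which
$$G_0[\Delta]=(z+\Delta(z))^{-1},\qquad Z_0[\Delta]=2^{m/2}\prod_{n\ge0}\det\big(1+\Delta(\omega_n)/\omega_n\big).$$

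Given a law $p$ for $V$, equip the odd self-adjoint operators, which may depend on $V$, with the inner product $(X,Y)=\frac12\int p(dV)\langle\{X,Y\}\rangle_{V,\Delta}$. The dynamics has a skew-adjoint generator $\delta$ on this space. With $P=i[V,\gamma]$, define the matrices
$$\Omega=(P,\gamma),\qquad F=((z-\delta)^{-1}P,\gamma),\qquad\Pi=((z-\delta)^{-1}P,P).$$

**Lemma 1.** *There is a bath $\Sigma=(h',K')$ with $\|h'\|\le\kappa$ and $\|K'(0)\|\le\kappa^2$ such that*
$$\int p(dV)\,G[V,\Delta]=G_0[\Delta+\Sigma],\qquad(1+F)\Sigma=\Pi-\Omega.\tag{2}$$

*Proof.* We have $\delta\gamma=(\Omega-h)\gamma+\eta+P^\perp$, with $P^\perp=P-\Omega\gamma$. The compression $\delta_\perp$ of $\delta$ to the orthogonal complement of $\gamma$ is skew-adjoint. It generates the shift on the span of the $\eta(s)$, and $P^\perp$ is orthogonal to that span.

Take $h'=-\Omega$ and $K'(s)=(e^{s\delta_\perp}P^\perp,P^\perp)$. The Schur complement formulas give the first identity, together with $F=-\Sigma G$ and $\Pi-\Omega=\Sigma-\Sigma G\Sigma$, where $G$ is the averaged Green function. The bounds use only $\|v^TP\|\le\kappa|v|$. ∎

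### 2.2 The equations and the main results

For baths $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_k)$, put $\Sigma=\sum_a\Sigma_a$ and $\Delta_a=\Sigma-\Sigma_a$. The *EC equations* and the *EC functional* are
$$\int p_a(dV)\,G[V,\Delta_a]=G_0[\Sigma]\qquad(a=1,\dots,k),\tag{3}$$
$$\Phi_{\rm EC}(\boldsymbol\Sigma)=\sum_a\int p_a(dV)\log Z[V,\Delta_a]-(k-1)\log Z_0[\Sigma].\tag{4}$$

A *local observable* of factor $a$ is a product of site operators $\gamma_c(s)$, $b_c(s)$ at real times, multiplied by a continuous function of $V$. Its *empirical value* is its Gibbs expectation in Model F, averaged over the sites of that factor. Its *EC value* is $\int p_a(dV)\langle\cdot\rangle_{V,\Delta_a}$.

**Theorem 1.** *For Model F at any $\beta>0$:*

1. *The set $\mathcal C$ of values of $\Phi_{\rm EC}$ at solutions of (3) is finite and nonempty.*
2. *$N^{-1}\log Z_N$ converges almost surely to a constant $\Phi\in\mathcal C$.*
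3. *Take finitely many local observables, and the convex hull of their vectors of EC values at the solutions with $\Phi_{\rm EC}=\Phi$. The distance from the vector of empirical values to this hull tends to zero in probability.*

To identify $\Phi$, we attach a broad bath to a small fraction of the sites. Let $\Theta=(0,\frac{\sin s}{s}I_m)$, whose spectral density is flat on $[-1,1]$. The *$\varepsilon$-equations* and the functional $\Phi^\varepsilon_{\rm EC}$ are obtained from (3) and (4) by the substitutions
$$G[V,\Delta]\to(1-\varepsilon)G[V,\Delta]+\varepsilon G_0[\Delta+\Theta],$$
$$\log Z[V,\Delta]\to(1-\varepsilon)\log Z[V,\Delta]+\varepsilon\log Z_0[\Delta+\Theta].$$

**Theorem 2.** *For Model F at any $\beta>0$,*
$$\Phi=\lim_{\varepsilon\downarrow0}\ \max\big\{\Phi^\varepsilon_{\rm EC}(\boldsymbol\Sigma):\boldsymbol\Sigma\text{ solves the }\varepsilon\text{-equations}\big\}.$$
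*The error at fixed $\varepsilon$ is $O(\varepsilon)$.*

**Corollary.** *On any compact interval of positive temperatures, $\Phi$ is real-analytic outside a finite set. If $\beta\kappa$ is below a constant depending on $k,m,m'$, then (3) has exactly one solution.*

**Remark.** We do not prove that $\Phi=\max\mathcal C$. Theorem 2 leaves open whether a solution that disappears under arbitrarily weak broadening can have a larger value.

### 2.3 Examples

**The Hubbard model.** Take $k=2$, $m=4$, $m'=0$, and
$$V_{1,i}=Un_\uparrow n_\downarrow-\mu(n_\uparrow+n_\downarrow),\qquad V_{2,i}=\lambda_i(n_\uparrow+n_\downarrow).$$
This is the Hubbard model with hopping matrix $O\operatorname{diag}(\lambda)O^T$, the ensemble called Model S in [MFL+19]. Equations (3) are the DMFT equations for the limiting spectral law $\rho$, with self-energy $\Sigma_1$ and hybridization $\Sigma_2$. They allow magnetic and superconducting solutions. For symmetric solutions, in the usual frequency variable $\omega$, they read
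$$G=G_{\rm imp}[\Delta]=\frac1{\omega-\Sigma-\Delta}=\int\frac{\rho(d\lambda)}{\omega-\Sigma-\lambda}.$$
Thus $\Delta=\mathcal R_\rho(G)$: the Onsager term is the $\mathcal R$-transform, as in [MFL+19].

**Several interacting factors.** One may add an interaction between particles in the same eigenmode, or interactions in further random bases. No factor is then Gaussian, as in the generalized linear models of [MFL+19].

## 3 The cavity step

This section compares the systems of sizes $N$ and $N+1$. Limits are taken along an arbitrary free ultrafilter.

### 3.1 Fields

A *field* is a family $Y=(Y_j)_{j\le N}$ of odd operators. It is built from the families of Majorana generators by a number of operations independent of $N$. The allowed operations are linear combination, multiplication $Y\mapsto MY$ by a real matrix with $\|M\|\le1$, and the pointwise product of an odd number of fields.

Each derivation $i[H_a,\cdot]$ maps fields to fields, and so does conjugation by $e^{isH_a}$. We write $Y(f)=\sum_jf_jY_j$ and $|X|^2=X^*X$. The Majorana generators are collectively denoted by $x_\alpha$.

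**Lemma 2.** *For fields $Y,Y'$, with constants independent of $N$ and of the matrices:*

*(a) $\|Y(f)\|\le C|f|$.*

*(b) The operator matrix $(\{Y_j,Y'_l\})_{j,l}$ has norm at most $C$.*

*(c) $X=\sum_jY_jY'_j$ is $C$-Lipschitz in each of its matrices for the trace norm. The operators $[X,x_\alpha]$ and the matrix $(\{[X,x_\alpha],x_{\alpha'}\})_{\alpha,\alpha'}$ have norm at most $C$.*

The proof is in Sec. 6. Put $Q(Y,Y')=\frac1{2N}\sum_j\{Y_j,Y'_j\}$. For independent uniform unit vectors $g,g'$, the formula for their fourth moments and (b) give
$$\big\|\mathbb E_g|\tfrac12\{Y(g),Y'(g)\}-Q(Y,Y')|^2\big\|+\big\|\mathbb E_{g,g'}|\{Y(g),Y'(g')\}|^2\big\|\le C/N.\tag{5}$$

### 3.2 Adding one mode

Let $e=e_{N+1}$. Take independent uniform unit vectors $g_0,\dots,g_k\in\mathbb R^N$, and independent angles $\theta_a$ such that $e\cos\theta_a+g_a\sin\theta_a$ is uniform on the sphere of $\mathbb R^{N+1}$. Rotating $O_a\oplus1$ by $\theta_a$ in the plane $(e,g_a)$ gives a Haar matrix of size $N+1$. Moreover $\theta_a\to\pi/2$ in probability.

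Let $H^0$ and $H^1$ be the Hamiltonians of sizes $N$ and $N+1$, both acting on the larger system, and let $\delta^j=i[H^j,\cdot]$. The new site of factor $a$ has Hamiltonian $V_a$ and private operators $b_a$. Set
$$\chi=-\gamma(e),\qquad\xi_a=\gamma(g_a),\qquad L_a=\tfrac i2\xi_a^T\chi,\qquad R_{a,\theta}=\operatorname{Ad}e^{i\theta L_a}.$$
The automorphism $R_{a,\pi/2}$ sends $\xi_a$ to $\chi$ and $-\chi$ to $\xi_a$. We have
$$H^1_a-H^0_a=\int_0^{\theta_a}R_{a,\theta}\big(i[L_a,H^0_a]\big)\,d\theta+R_{a,\theta_a}V_a(-\chi,b_a).\tag{6}$$

Let $\pi_a=i[H_a,\gamma]$. The *basic fields* are the components of the time derivatives of $\gamma$ and $\pi_a$, of all orders. We write $Y,Q$ at size $N$ and $Y^+,Q^+$ at size $N+1$.

Let $\mathcal P$ be the $*$-algebra of sequences generated by $\chi$, the $b_a$, continuous functions of $V_a$ and $\theta_a$, and the $Y(g_l),Q,Q^+$ of basic fields. Its elements are uniformly bounded by Lemma 2. It contains (6) and is stable under $\delta^0$ and $\delta^1$. We will use the relations
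$$\tfrac12\{Y(g_l),Y'(g_{l'})\}=1_{l=l'}\,Q(Y,Y'),\qquad\theta_a=\pi/2,$$
$$\tfrac12\{Y^+(g_0),Y'^+(g_0)\}=\tfrac12\{Y^+(e),Y'^+(e)\}=Q^+(Y,Y').\tag{7}$$

### 3.3 The Gaussian baths

The next statement is formulated so that it also applies to the trial states of Sec. 5.

**Proposition 3.** *Let $\mathcal P$ be represented in a $C^*$-algebra with an even state $\varphi$. Assume:*

- *(H1) The relations (7) hold.*
- *(H2) $\delta^0$ acts on the image of $\mathcal P$ and annihilates every $Q$.*
- *(H3) $\varphi$ is a limit of states of size $N+1$ in which the sites of each factor are exchangeable. It is faithful on the $C^*$-algebra generated by the $Q$.*

*Then $Q=Q^+$ is central, and the generators of $\mathcal P$ are analytic for $\delta^0$ and $\delta^1$. Each joint value of the $Q$ determines baths $\boldsymbol\Sigma$, continuously, with the following properties.*

- *Under $\delta^0$, the $\xi_a$ are independent free impurities with bath $\Sigma$, while $\chi$ and the $b_a$ are at rest.*
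- *Under $\delta^1$, the $(\xi_a,b_a)$ are impurity models $(V_a,\Delta_a)$ and $\chi$ is a free impurity with bath $\Sigma$. These $k+1$ systems are independent.*

*Suppose in addition that $\varphi$ is KMS on the $k$ impurity models, and that $V_a$ has law $p_a$ independently of the $Q$. Then $\boldsymbol\Sigma$ solves (3).*

*Proof.* **Step 1: the centre.** Each $Q$ is an even polynomial in the fields at $g_l$, for every $l$. It therefore commutes with the fields at all these vectors, and with $\chi$ and $b_a$. The operator (6) commutes with the fields at $g_0$. Hence $Y^+(g_0)=Y(g_0)$ and $Q^+=Q$.

**Step 2: the perturbation.** For $g$ any of the $g_l$, put
$$h_a=-\tfrac12\{\pi_a(g),\gamma(g)^T\},\qquad\eta_a(g)=\pi_a(g)+h_a\gamma(g).$$
The matrix $h_a$ is central. It is antisymmetric, as one sees by applying $i[H_a,\cdot]$ to the Majorana relations. The operators $\eta_a(g)$ anticommute with $\gamma(g)$.

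Let $T_a(x)=\frac i2x^T\eta_a(g_a)-\frac i4x^Th_ax$. The operators $T_a(\xi_a)$ and $H^0_a$ have the same commutators with $\xi_a$ and $\chi$, hence with $L_a$. The integral in (6) can therefore be evaluated:
$$H^1_a-H^0_a=V_a(\xi_a,b_a)+T_a(\chi)-T_a(\xi_a).\tag{8}$$

**Step 3: analyticity.** Let $\mathcal X$ consist of the components of $\chi$, $b_a$, $\xi_a$ and $\pi_{a'}(g_a)$. Let $x_n$ and $y_n$ be the largest norms of $(\delta^0)^nX$ and $(\delta^1)^nX$ for $X\in\mathcal X$. Define $u_n$ like $y_n$, using only $\xi_a$ and $b_a$. Write $\bar x_n=\sum_{j\le n}x_js^j/j!$, and similarly $\bar y_n$ and $\bar u_n$. We claim that, with $d=m+m'$,
$$\bar u_n\le1+Cs\,\bar y_{n-1}^{\,d},\qquad\bar x_n\le C\bar u_n^{\,d},\qquad\bar y_n\le\bar x_n\big(1+Cs\,\bar y_{n-1}^{\,d}\big).\tag{9}$$

The first inequality follows from the Leibniz rule, since $\delta^1\xi_a$ and $\delta^1b_a$ are polynomials in $\mathcal X$ of degree at most $d$.

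For the second, let $Y$ be a component of the $n$-th derivative of $\pi_a$, and let $Q=Q(Y,Y)=Y(g)^2$. In the basis of factor $a$, $Q^+$ is an average over sites. The term of the new site is $X^2$, where $X$ is the corresponding component of $(\delta^1)^n\,i[V_a,\xi_a]$. Exchangeability gives
$$\varphi(Q^{r+1})=\varphi(Q^rX^2)\le\|X\|^2\varphi(Q^r)\quad\text{for all }r.$$
By faithfulness, $\|Y(g)\|\le\|X\|$. The same argument applies to the derivatives of $\gamma$. The Leibniz rule now gives the second inequality.

For the third, let $W=H^1-H^0$. If $X'$ has central anticommutators with $\mathcal X$, then $i[W,X']=\sum_{X''\in\mathcal X}\{X',X''\}U_{X''}$, for fixed polynomials $U_{X''}$ in $\mathcal X$ of degree at most $d$. Insert this in
$$(\delta^1)^nX=(\delta^0)^nX+\sum_{j<n}(\delta^1)^{n-1-j}\,i[W,(\delta^0)^jX],$$
and use that $\delta^1$ annihilates the central coefficients. This proves (9).

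For small $s$, induction on $n$ shows that $\bar y_n$ and $\bar x_n$ are bounded. Thus $x_n,y_n\le C^{n+1}n!$.

**Step 4: the baths are orthogonal.** Fix a joint value of the $Q$. It defines an inner product on the basic fields, for which $\delta^0$ is skew-symmetric and has a dense set of analytic vectors. By Nelson's theorem it generates an orthogonal group on the completion.

Let $D$ be the compression of its generator to the orthogonal complement of $\gamma$. At the vector $g$, it is obtained from $\delta^0$ by removing the $k$ couplings (1) between $\gamma(g)$ and the $\eta_a(g)$. Put
$$K_{aa'}(s)=(e^{sD}\eta_a,\eta_{a'}).$$
The last argument of Step 3 shows that this function is analytic, with uniform bounds. Its Taylor coefficients are universal polynomials in the $Q$.

By (7), we may compute these coefficients using the mode $\chi$ and the derivation $\delta^1$ instead. By (8), the couplings to be removed are then the $T_a(\chi)$. What remains is
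$$\delta^0+i\sum_a\big[V_a(\xi_a,b_a)-T_a(\xi_a),\,\cdot\,\big].$$
This derivation preserves the odd polynomials in $b_a$ and the fields at $g_a$. Such polynomials anticommute with $\eta_{a'}(g_{a'})$ for $a'\ne a$. Hence $K_{aa'}=0$ for $a\ne a'$.

Set $\Sigma_a=(h_a,K_{aa})$. Under $\delta^0$, the mode $\xi_a$ is coupled to $k$ orthogonal baths $\Sigma_1,\dots,\Sigma_k$. Equation (8) detaches the bath $\Sigma_a$ from $\xi_a$, attaches it to $\chi$, and switches on $V_a$. This is the stated description.

**Step 5: consistency.** For any polynomial $f$ in the $Q$, exchangeability gives
$$\varphi\big(f\,\{(\delta^1)^n\xi_a,\xi_a^T\}\big)=\varphi\big(f\,\{(\delta^0)^n\xi_a,\xi_a^T\}\big).$$
Conditioning a KMS state on central variables preserves the KMS property, and the even KMS state of an impurity model is unique. So the two sides of (3), as functions of time, have the same Taylor coefficients. Both are analytic, hence equal. ∎

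### 3.4 The Gibbs state

Put $\bar Z_N=\mathbb EZ_N$ and
$$\phi(\boldsymbol\Sigma)=\sum_a\log Z[V_a,\Delta_a]-(k-1)\log Z_0[\Sigma].$$

**Proposition 4.** *Each sequence of systems as in Model F determines a probability measure $\nu$ on the solutions of (3). If sites $V_1,\dots,V_k$ are added, then*
$$\bar Z_{N+1}/\bar Z_N\to\int e^\phi\,d\nu,$$
*and the measure of the enlarged systems is proportional to $e^\phi\nu$.*

*Proof.* Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences of disorder-dependent operators on which the dynamics of $H^0$ is norm continuous, uniformly in $N$ and the disorder. By Lemma 2 it contains $\mathcal P$. Define
$$\varphi^j(X)=\lim\frac{\mathbb E\operatorname{Tr}Xe^{-\beta H^j}}{\mathbb E\operatorname{Tr}e^{-\beta H^j}},\qquad j=0,1.$$
These are KMS states.

The state $\varphi^1$ is the normalized perturbation of $\varphi^0$ by $W\in\mathfrak A$. Indeed, the perturbation series passes to the limit when $W$ is an entire element, and the general case follows by norm approximation. Consequently the two states have the same null space $\{X:\varphi^j(X^*X)=0\}$, which is a two-sided ideal invariant under both dynamics. We work in the quotient, where both states are faithful.

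We check (H1). The first line of (7) follows from (5) in the state $\varphi^0$, which does not depend on the $g_l$. The relation at $g_0$ follows from (5) in the state $\varphi^1$. The relation at $e$ follows in the same way, because a common rotation of the $k$ Haar matrices turns $e$ into an independent uniform vector.

For (H2), Step 1 above shows that $Q$ commutes with $\delta^0Q$. If $\mu$ is the spectral measure of $Q$, the KMS condition gives
$$0=|\varphi^0([Q,\delta^0Q])|=2\int_0^\infty E(1-e^{-\beta E})\,\mu(dE).$$
So $\mu$ is concentrated at zero and $\delta^0Q=0$.

To obtain (H3), order the $N+1$ sites of each factor at random. Under $\varphi^1$ the law of the $Q^+$ does not depend on the order. Hence $V_a$ is independent of them and has law $p_a$. Proposition 3 applies, and by analyticity it describes the actual dynamics at all times. Thus $\boldsymbol\Sigma$ solves (3). Its law is determined by the limiting annealed moments of the $Q$, and this defines $\nu$ for every sequence of systems.

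Now let the added sites be prescribed. The law of the $Q^+$ is unchanged, so the bounds on $x_n$ still hold, and the rest of Steps 3 and 4 applies. Condition $\varphi^0$ on the $Q$. By uniqueness, on the modes affected by $W$ it is the even KMS state of the $k$ free impurities and the resting modes. Perturbation by (8) replaces the partition function $Z_0[\Sigma]^k$ by $Z_0[\Sigma]\prod_aZ[V_a,\Delta_a]$. The ratio is $e^\phi$, which proves both claims. ∎

## 4 The free entropy

We now prove Theorem 1 and the Corollary.

### 4.1 The EC functional takes finitely many values on solutions

Let $\mathfrak E$ be the Hilbert space of $y=(h,(y_n)_{n\ge0})$, where $h$ is antisymmetric and $(y_n)$ is a square-summable sequence of real matrices. Write $y(\omega_n)=h+y_n$. A bath is determined by its values at the $\omega_n$ and so defines a point of $\mathfrak E$. The baths obeying the bounds of Lemma 1 form a compact set. Indeed, $\|y_n\|\le\kappa^2/\omega_n$, and vague limits of spectral measures define baths.

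Let $C_y\in L^2$ be the antiperiodic kernel whose Fourier coefficients are $2iy_n$ at $\omega_n$ and $-2iy_n^T$ at $-\omega_n$. By Wick's theorem, changing a bath by $y$ inserts the time-ordered exponential
$$\mathcal T\exp\Big(\frac i4\int_0^\beta\gamma^Th\gamma\,d\tau+\frac18\int_0^\beta\!\!\int_0^\beta\gamma(\tau)^TC_y(\tau-\tau')\gamma(\tau')\,d\tau\,d\tau'\Big)\tag{10}$$
in imaginary-time expectations. Time-ordered KMS expectations are bounded by the product of the norms. Thus (10) extends $\log Z[V,\cdot]$ and all imaginary-time correlations analytically to a neighbourhood of the baths in $\mathfrak E$, of a size independent of $V$.

The quantities $F(\omega_n)$ and $\Pi(\omega_n)$ are Fourier coefficients of such correlations, divided by $2i$. Taking real parts, we obtain an analytic map into $\mathfrak E^k$,
$$\mathcal F_a(\boldsymbol\Sigma)=(1+F_a)\Sigma_a-\Pi_a+\Omega_a,\tag{11}$$
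where $F_a,\Pi_a,\Omega_a$ are computed from $p_a$ and $\Delta_a$. By Lemma 1, every solution of (3) is a zero of $\mathcal F$.

The derivative of $\mathcal F$ is the identity plus a compact operator. The derivatives of the correlations map $L^2$ boundedly into $L^\infty[0,\beta]$, so they are Hilbert–Schmidt as maps into $L^2$. Multiplication by $F_a(\omega_n)$ is compact because this sequence tends to zero.

Project $\mathcal F$ on the range of its derivative and apply the implicit function theorem. It follows that the solutions lie locally in a finite-dimensional analytic manifold.

Every solution is a critical point of $\Phi_{\rm EC}$. Indeed, by (10) the differential of $\log Z$ is linear in the Green function. All the averaged Green functions in (4) agree at a solution, and $\sum_a\Delta_a=(k-1)\Sigma$.

A real-analytic function of finitely many variables has finitely many critical values on a compact set [SS72]. Since the solutions form a compact set, $\mathcal C$ is finite.

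### 4.2 The increments cannot descend

We first order the sites of each factor so that long windows have empirical law close to $p_a$, uniformly for large $N$. To do so, take nested finite partitions of $\mathcal V$ with vanishing diameters, and list the sites so that each cell is an interval. Then put in position $l$ the entry whose rank is that of $l\sqrt2 \bmod 1$ among the first $N$ such numbers. Uniform equidistribution gives the required property.

Along such a list, write $\ell_M=\log\bar Z_M$ and $D_M=(\ell_{M+n}-\ell_M)/n$. Fix $c\notin\mathcal C$ and $0<\zeta<\operatorname{dist}(c,\mathcal C)/5$. Choose $n$ so large that $\log|\mathcal C|\le n\zeta$, and that the average of $\phi$ over any window of length $n$ is within $\zeta$ of $\Phi_{\rm EC}$. We claim that, for large $M$,
$$D_M\ge c\quad\Longrightarrow\quad D_{M+n}>c.\tag{12}$$

Suppose not, and take the measure $\nu$ of a sequence of counterexamples. Put
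$$\Lambda_j=n^{-1}\log\int e^{jn\Phi_{\rm EC}}\,d\nu.$$
Iterating Proposition 4 gives, in the limit,
$$|D_M-\Lambda_1|\le\zeta,\qquad|D_M+D_{M+n}-\Lambda_2|\le2\zeta.$$
Let $c_0\in\mathcal C$ give the largest contribution to $\Lambda_1$, and write its probability as $e^{-nu}$. Then $\Lambda_1\le c_0-u+\zeta$ and $\Lambda_2\ge2c_0-u$. Hence $D_M\le c_0+2\zeta$ and $D_{M+n}\ge c_0-4\zeta$. This forces $|c-c_0|\le4\zeta$, a contradiction.

Concatenate the ordered lists for $N=1,2,\dots$ into one infinite list. By (12), along an arithmetic progression of step $n$, the increments eventually stay on one side of $c$. Since $c\notin\mathcal C$ is arbitrary, $\ell_M/M$ converges to a limit $\Phi$. Any other lists with the same limiting laws give the same limit, because changing site Hamiltonians changes $\log Z$ by at most $\beta\sum\|V-V'\|$.

We next show that the measure $\nu$ of the original systems is carried by $\{\Phi_{\rm EC}=\Phi\}$.

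- Suppose $\nu(\Phi_{\rm EC}>c)>0$ for some $c>\Phi$ outside $\mathcal C$. Append a second copy of each list. For large $n$ the first increment after $N$ exceeds $c$. By (12), so do all increments up to $2N$. This contradicts $\ell_{2N}-\ell_N=N\Phi+o(N)$.
- Suppose $\nu(\Phi_{\rm EC}<c)>0$ for some $c<\Phi$ outside $\mathcal C$. Proposition 4, read backwards, makes the last increment before $N$ smaller than $c$ for large $n$. By (12), so are all increments down to $N/2$. This is again a contradiction.

In particular $\Phi\in\mathcal C$.

### 4.3 From annealed to quenched statements

Replacing the Majorana operators one at a time gives
$$\|H_a(O)-H_a(O')\|\le C\sum_i|(O-O')e_i|\le C\sqrt N\,\|O-O'\|_{\rm HS}.$$
Reversing a column does not change $Z_N$, so we may use concentration on $SO(N)$ [Mec19]. It shows that $\log Z_N$ is sub-Gaussian with a constant independent of $N$. This proves part 2 of Theorem 1.

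It also gives $\mathbb E(\bar Z_N/Z_N)\le C$. By the Cauchy–Schwarz inequality, events of probability bounded below have annealed probability bounded below.

If part 3 failed, a fixed linear functional would separate the empirical values from the hull on a sequence of such events. Their indicators define a central element of $\mathfrak A$. Condition $\varphi^1$ on it, with the sites in random order. The state remains KMS, and $V_a$ remains independent of the $Q$. By Proposition 3 and Sec. 4.2, the conditional means of the empirical values are mixtures of EC values with $\Phi_{\rm EC}=\Phi$. This contradicts the separation and proves Theorem 1. ∎

*Proof of the Corollary.* Rescale time so that the inverse temperature is one and $V$ becomes $\beta V$. The reduction of Sec. 4.1 is then analytic in $\beta$. On a compact interval, the graph of $\Phi$ lies in a finite union of analytic images of compact semianalytic critical sets. This is a compact subanalytic plane set with finite vertical fibres. Outside finitely many $\beta$ it is a disjoint union of analytic graphs [BM88], and the continuous function $\Phi$ follows one of them.

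For small $\beta\kappa$, (10) shows that $\mathcal F-\mathrm{Id}$ has derivative $O(\beta\kappa)$ on a ball containing all solutions. So $\mathcal F$ is injective there. ∎

## 5 The selection of a solution

This section proves Theorem 2. A finite-dimensional bath can be realized by private modes and a quadratic site Hamiltonian. We always subtract the free entropy of these modes when uncoupled.

If $\Theta$ is replaced by a finite approximation, the $\varepsilon$-equations become the EC equations of an instance of Model F. Its free entropy is $\Phi+O(\varepsilon)$. Theorem 1 and compactness therefore give a solution of the $\varepsilon$-equations with value at least $\Phi-C\varepsilon$.

It remains to show that every solution $\boldsymbol\Sigma^*$ of the $\varepsilon$-equations satisfies
$$\Phi\ge\Phi^\varepsilon_{\rm EC}(\boldsymbol\Sigma^*)-C\varepsilon.\tag{13}$$

### 5.1 A controlled path of models

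By Lemma 1, there are baths $\Sigma_a^\flat$ with $\int p_a(dV)\,G[V,\Delta_a^*]=G_0[\Delta_a^*+\Sigma_a^\flat]$. For $t\in[0,1]$, let factor $a$ consist of:

- a fraction $(1-\varepsilon)t$ of sites with law $p_a$;
- a fraction $(1-\varepsilon)(1-t)$ of free sites with private bath $\Sigma_a^\flat$;
- a fraction $\varepsilon$ of free *control sites* with private bath $\Theta+x_a$.

At $x=0$, the baths $\boldsymbol\Sigma^*$ solve the EC equations for every $t$. We use the controls to make this solution nondegenerate. Restrict each $x_a$ to a finite-dimensional space $E\subset\mathfrak E$, and put
$$q(x)=\varepsilon\sum_a\log Z_0[\Theta+x_a+\Delta_a^*],\qquad r(\boldsymbol\Sigma,x)=\nabla_x(\Phi_{\rm EC}-q).$$
Here $\Phi_{\rm EC}$, and $\mathcal F$ below, refer to the model at $(x,t)$.

**Lemma 5.** *One can choose $E$ so that $\Theta+x_a$ is a bath for small $x$, and the derivative of $(\mathcal F,r)$ at $(\boldsymbol\Sigma^*,0)$ is invertible for every $t$.*

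*Proof.* The derivative is Fredholm of index zero, so it suffices to prove injectivity. First take $E=\{(h,y):y_n=0\text{ for }n\ge n_0\}$. Suppose that, for $n_0\to\infty$ and some values of $t$, there are unit vectors $(\dot{\boldsymbol\Sigma},\dot x)$ in the kernel.

Write $\dot\Delta_a=(h,y)$ and $B_n=G_0[\Theta+\Delta_a^*](\omega_n)$. The linearization of $r$ reads
$$\sum_n\operatorname{tr}\big(x'(\omega_n)B_n(h+y_n)B_n\big)=0\quad\text{for all }x'\in E.\tag{14}$$
Thus $y_n=-h$ for $n<n_0$. It follows that $\dot\Delta_a$, and hence $\dot{\boldsymbol\Sigma}$, tends weakly to zero.

The derivative of $\mathcal F$ in $x$ is $-\varepsilon\,\mathrm{Id}$ plus a compact operator. It is injective on $\mathfrak E^k$, since at each frequency it is
$$\dot x_a\mapsto-\varepsilon(\omega_n+\Delta_a^*)B_n\,\dot x_a\,B_n(\omega_n+\Sigma^*).$$
So $\dot x$ also tends weakly to zero. By compactness, $\dot{\boldsymbol\Sigma}=\varepsilon\dot x+o(1)$. Therefore $\sum_{n\ge n_0}|y_n|^2\to0$.

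Now take $x'=(h^T,0)$ in (14). Since $B_n=\omega_n^{-1}(1+O(\omega_n^{-1}))$, we get $\sqrt{n_0}\,|h|\to0$. Then $\dot{\boldsymbol\Sigma}$ and $\dot x$ tend to zero in norm, a contradiction. So some $n_0$ works.

Invertibility persists when $E$ is slightly perturbed. It remains to see that bounded signed spectral densities on $[-1,1]$ give a dense set of sequences $(y_n)$. A square-summable sequence $(A_n)$ orthogonal to all of them satisfies
$$\sum_n\Big(\frac{A_n^T}{\omega_n-i\lambda}+\frac{A_n}{\omega_n+i\lambda}\Big)=0\qquad(-1\le\lambda\le1).$$
This function is meromorphic, so all its residues vanish. ∎

We now pass to an instance $H(x,t)$ of Model F. Discretize the spectral measures of the private baths. The couplings can be chosen smooth in $x$, by taking square roots of the positive matrix weights. Give all sites the same private modes, so that only their couplings differ.

Each site draws an independent *type*. With probability $\varepsilon$ it is a control site. Otherwise it draws $V\sim p_a$ and a uniform $u\in[0,1]$, and its Hamiltonian is switched smoothly from the free one to $V$ while $t$ crosses $[u,u+w]$. The parameter $t$ now runs over $[0,t_1]$, with $t_1=1+w$.

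By (10), as the discretization is refined and $w\to0$, the maps $(\mathcal F,r)$ converge in $C^1$ on a fixed small ball $\mathbb B$ around $(\boldsymbol\Sigma^*,0)$. Given a small $\zeta>0$, we can therefore arrange two properties.

**(P1)** For each $t$, $(\mathcal F,r)$ has exactly one zero in $\mathbb B$, within $\zeta$ of the centre. Let $f(t)$ be the value of $\partial_t\Phi_{\rm EC}$ there, and let $\Psi_0$ be the value of $\Phi_{\rm EC}-q$ there at $t=0$. Then $f$ is continuous and
$$\Psi_0+\int_0^{t_1}f(t)\,dt=\Phi^\varepsilon_{\rm EC}(\boldsymbol\Sigma^*)-q(0)+O(\zeta).\tag{15}$$
To obtain (15), replace the zero by the centre of $\mathbb B$ and integrate in $t$. The error is $O(\zeta)$ because each site Hamiltonian has bounded total variation in $t$.

**(P2)** At $t=0$ the EC equations have a unique solution $\boldsymbol\Sigma(x)$. The map $x\mapsto r(\boldsymbol\Sigma(x),x)$ has Brouwer degree $\pm1$ on a small ball on which $(\boldsymbol\Sigma(x),x)\in\mathbb B$.

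Indeed, at $t=0$ all sites are quadratic. The equations are then a contraction at each $z$ with large real part, and analytic continuation gives uniqueness. Existence and continuity in the data follow from Theorem 1 and compactness. Before discretization, the map in (P2) vanishes at $0$ and is injective by Lemma 5, so it has degree $\pm1$. The degree persists under uniform approximation.

### 5.2 Trial states

A *layer* is a unitary $\exp(i\sum_iv_i)$, where the $v_i$ are uniformly bounded site Hamiltonians of one factor. They may depend on the type of the site and on further independent labels. A *circuit* is a product of a fixed number of layers. Circuits map fields to fields.

A *trial state* is prepared as follows. Start from the Gaussian Gibbs state of $H(x_0,0)$, together with private ancillas in Gibbs states of quadratic Hamiltonians. Apply a circuit and discard the ancillas.

Its *macrostate* $\mathsf m$ is the collection of limits of $N^{-1}\mathbb E\langle\sum_jY_jY'_j\rangle$, for fields built from the $O_a$, their transposes and continuous functions of the types. The macrostates have a compact metrizable closure $\mathcal M$. For a trial state $\varrho$ with von Neumann entropy $S(\varrho)$, put
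$$\Psi(\varrho,x,t)=\lim N^{-1}\mathbb E\big[S(\varrho)-\beta\operatorname{Tr}\varrho H(x,t)\big]-q(x).$$
The derivatives of $\Psi$ in $x$ and $t$ are continuous functions of $(\mathsf m,x,t)$.

**Lemma 6.** *In the GNS representation of a trial state, (7) holds for every $H(x,t)$, and the $Q$ are scalars.*

*Proof.* We pull the observables back through the circuit to the initial Gaussian state.

For $X=\sum_jY_jY'_j$, the Efron–Stein inequality over the eigenmodes of that state and Lemma 2(c) bound the quantum variance by $CN$. By Wick's theorem and Lemma 2(c), the expectation of $X$ is Lipschitz, in trace norm, in the covariance and in the matrices defining $X$. It is therefore $C\sqrt N$-Lipschitz in each $O_a$, and it changes by $O(1)$ when one type or label changes. Its variance over the disorder is $O(N)$. So $X/N$ differs from a scalar by an element of the null ideal.

The proof of (H1) in Sec. 3.4 applies to the initial Gibbs state and to all pulled-back fields. It also applies to quenched averages, because $Z_{N+1}/Z_N$ is bounded above and below.

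The circuit of size $N$ maps the first line of (7) to relations of the same form, and the circuit of size $N+1$ does the same for the second line. By (6) and the Dyson series, the two circuits differ by a unitary of $\mathfrak A$. Since the null ideal is two-sided, all the relations hold after the circuit. ∎

**Moves.** Attach a fresh ancilla with Hamiltonian $h_i$ to each site of factor $a$, and put $H'=H+\sum_ih_i$. A *move* is a family of unitaries
$$u_i=\prod_{j}\Gamma_j(u_{j,i}).$$
Each $u_{j,i}$ is an even unitary on site $i$ and its ancilla. Each $\Gamma_j$ is conjugation by a circuit of the system. Both depend continuously on the types only. The *rate* of the move is
$$\mathsf r_u(\mathsf m,x,t)=-\beta\lim N^{-1}\sum_i\mathbb E\langle u_i^*[H',u_i]\rangle.$$

To apply the move with intensity $\lambda$, draw fresh uniform labels and let $S$ be the set of sites with label below $\lambda$. Apply the circuit $\prod_j\Gamma_j(\prod_{i\in S}u_{j,i})$ and discard the ancillas. Then
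$$\text{the change of }\Psi\text{ is at least }\lambda\,\mathsf r_u-C_u\lambda^2.\tag{16}$$

To prove (16), use subadditivity of entropy and the Gibbs variational principle for the ancillas. They bound the change of $\Psi$ below by $-\beta/N$ times the change of $\langle H'\rangle$. The derivative of $\langle H'\rangle/N$ in $\lambda$ is the mean energy increment caused by adding one site $i$ to $S$. This increment is an even polynomial in fields at $i$. The terms without the diagonal matrix $1_S$ sum to $u_i^*[H',u_i]$. By Lemma 2(c), the others average to $O(\lambda)$, since $1_S$ has trace norm $|S|$.

The same estimate shows that each coordinate of $\mathsf m$ changes by $O(\lambda)$. It also shows, with the proof of Lemma 6, that the macrostate after a finite sequence of moves is continuous in $x_0$ and in the intensities.

**Lemma 7.** *Let $\mathsf m\in\mathcal M$, and suppose that no move has positive rate at $(\mathsf m,x,t)$. Then $\mathsf m$ determines, continuously, a solution of the EC equations of $H(x,t)$. Its single-site expectations are the EC values at that solution.*

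*Proof.* Close the group of moves in the norm $\|u\|+\|[H',u]\|$. The generators of its one-parameter subgroups form a closed Lie algebra.

Include in the ancilla a qubit, made of Majorana bilinears, with $\sigma_3$ conserved and of nonzero mean. The identities
$$[A\sigma_1,B\sigma_2]=i\{A,B\}\sigma_3,\qquad[A,B\sigma_3]=[A,B]\sigma_3$$
and their cyclic versions show that the Lie algebra contains $A\sigma_3$ for every even self-adjoint polynomial $A$ in the remaining ancilla modes and the site operators evolved by circuits. Taking finite differences, $A$ may also contain iterated commutators of site operators with $H_1,\dots,H_k$.

Expanding the rate of $e^{isA\sigma_3}$ to second order gives
$$\langle[H',A]\rangle=0,\qquad\langle[A,[H',A]]\rangle\ge0.\tag{17}$$

Let $\varphi$ be a limit on $\mathcal P$ of trial states whose macrostates tend to $\mathsf m$. By Lemma 6, its GNS image is a Clifford algebra over the functions of the types, with scalar $Q$. The first part of (17) gives $\delta^0Q=0$. Thus $\delta^0$ is skew-symmetric on the basic fields and acts on this image. Hypotheses (H1)–(H3) hold, and Proposition 3 identifies the impurity dynamics.

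Polynomials in the time derivatives of the site operators are dense in the impurity algebra, analytic, and stable under the generator. They form a core, so (17) extends to its domain.

Let $X$ have definite parity and raise the energy by an amount in $[E_0-s,E_0+s]$. Let $c$ be an ancilla annihilation operator, or a product of two, with the same parity, which lowers the energy by $E_0-\sqrt s$. Applying (17) to $A=Xc+(Xc)^*$ gives
$$\varphi(XX^*)\le(1+O(\sqrt s))\,e^{-\beta E_0}\varphi(X^*X).$$
Replacing $X$ by $X^*$ gives the reverse inequality. As $s\to0$, these are the spectral form of the KMS condition [BR, Prop. 5.3.14]. The last assertion of Proposition 3 now applies. ∎

### 5.3 A closed cycle

Call $(\mathsf m,x,t)$ an *equilibrium* if $\nabla_x\Psi=0$ and no move has positive rate. By Lemma 7, each equilibrium gives a zero of $(\mathcal F,r)$. Let $\mathcal E_0$ be the set of equilibria whose zero lies in $\mathbb B$.

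By (P1), $\mathcal E_0$ is compact and open among the equilibria, and $\partial_t\Psi=f(t)$ on it. Choose a relatively compact open neighbourhood $\mathcal U$ of $\mathcal E_0$ whose closure contains no other equilibrium.

Enumerate a dense family of moves. A *relaxation step* first replaces $x$ by $x+c_0\nabla_x\Psi$. It then applies the first $J$ moves in turn, with intensities $c_j\max(\mathsf r_j,0)$. Choose the constants $c_j>0$ small. By (16), each of these operations increases $\Psi$ by at least a constant times the square of its size.

If the total gain is small, all the operations are small. The gradient and the positive parts of the first $J$ rates were then already small at the start of the step. By compactness we can choose, in this order:

1. a number $\sigma>0$ such that, for all large $J$, a step starting on $\partial\mathcal U$ gains at least $\sigma$;
2. an integer $J$ and $\sigma'>0$ such that a step starting in $\overline{\mathcal U}$ gains at least $\sigma'$, unless $|\partial_t\Psi-f(t)|\le\min(\zeta,\sigma/10)$ at its starting point.

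Now run a cycle with $n$ steps. Start from the Gibbs state of $H(x_0,0)$. Raise $t$ linearly to a value $t_{\max}\le t_1$ and lower it back to zero, relaxing after each change of $t$. We call the cycle *closed* if the final control $x_n$ equals $x_0$.

**Lemma 8.** *For large $n$, uniformly in $t_{\max}$, a closed cycle whose steps start in $\overline{\mathcal U}$ has no step starting on $\partial\mathcal U$. At its midpoint,*
$$\Psi\ge\Psi_{\rm initial}+\int_0^{t_{\max}}f(t)\,dt-O(\zeta).\tag{18}$$

*Proof.* The initial Gibbs state maximizes $\Psi(\cdot,x_0,0)$, so the net change of $\Psi$ over a closed cycle is nonpositive. If $\tau_j$ denotes the value of $t$ at step $j$, the total gain $\mathsf G$ of the relaxation steps satisfies
$$\mathsf G\le-\sum_j(\tau_j-\tau_{j-1})\,\partial_t\Psi+O(1/n).\tag{19}$$
In particular $\mathsf G\le C$. So $|\partial_t\Psi-f|\le\min(\zeta,\sigma/10)$ at all but $C/\sigma'$ steps. This gives (18).

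The contributions of $f$ on the way up and on the way down cancel in (19), up to $o(1)$. Hence $\mathsf G\le t_1\sigma/5+o(1)<\sigma$. No step can therefore start on $\partial\mathcal U$. ∎

We finally show that a closed cycle exists. Consider the continuous map $x_0\mapsto x_n-x_0$ on the open set of $x_0$ for which all steps start in $\mathcal U$. By Lemma 8, no zero reaches the boundary as $t_{\max}$ varies. Its Brouwer degree is therefore independent of $t_{\max}$.

At $t_{\max}=0$, multiply all the $c_j$ by $s\in(0,1]$ and divide the map by $nsc_0$. A closed cycle now has zero gain. It is constant, so it is an equilibrium in $\mathcal E_0$ and stays away from the boundary. As $s\to0$, the map tends to $r(\boldsymbol\Sigma(x_0),x_0)$. Its degree is $\pm1$ by (P1) and (P2).

A closed cycle with $t_{\max}=t_1$ therefore exists. Its first step gains less than $\sigma$. By taking $\sigma$ small and $n$ large, we force $x_0$ close to the zero in (P2). Theorem 1 then gives $\Psi_{\rm initial}\ge\Psi_0-\zeta$.

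At the midpoint, the model differs from the original one only at the control sites. The Gibbs variational principle gives $\Psi+q(x)\le\Phi+C\varepsilon$ there. Since $q=O(\varepsilon)$, equations (15) and (18) yield
$$\Phi^\varepsilon_{\rm EC}(\boldsymbol\Sigma^*)\le\Phi+C\varepsilon+O(\zeta).$$
Letting $\zeta\to0$ proves (13) and Theorem 2. ∎

## 6 The diagrammatics of fields

It remains to prove Lemma 2. A field is a finite linear combination of tree diagrams. The edges carry matrices, each inner vertex has an odd number of children, and the leaves carry generators. We first place the leaves in different copies of the Clifford algebra.

### 6.1 Separating the leaves

Let $x^l_\alpha$, for $l=1,\dots,r$, be anticommuting copies of the generators $x_\alpha$.

**Lemma 9.** *The linear map*
$$\Lambda_r:\ x^1_{\alpha_1}\cdots x^r_{\alpha_r}\mapsto x_{\alpha_1}\cdots x_{\alpha_r}$$
*has completely bounded norm at most $C_r$, whatever the number of generators.*

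*Proof.* For small real $u$, take self-adjoint operators $y^l_\alpha$ that anticommute with the $x_\alpha$ and satisfy
$$\tfrac12\{y^l_\alpha,y^{l'}_{\alpha'}\}=1_{\alpha=\alpha'}(1_{l=l'}-u^2).$$
Then $x^l_\alpha\mapsto ux_\alpha+y^l_\alpha$ is a $*$-homomorphism.

For small real $v$, the matrix $1_{l=l'}-u^2+iv\operatorname{sgn}(l'-l)$ is positive. It is therefore the two-point function, at each $\alpha$, of an even quasi-free state of the $y$. Taking the partial expectation in this state gives a unital completely positive map.

On the ordered products in the statement, Wick's theorem shows that this map is a polynomial in $(u,v)$ of degree at most $r$. Every contraction contributes a factor $iv-u^2$. At $(u,v)=(1,-i)$ the contractions vanish and the polynomial equals $\Lambda_r$.

Lagrange interpolation now expresses $\Lambda_r$ as a linear combination of unital completely positive maps, with coefficients depending only on $r$. ∎

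### 6.2 Proof of Lemma 2

For a tree $Y$, let $\hat Y$ be the same expression with the $l$-th leaf in copy $l$. By Lemma 9, it suffices to bound such lifted expressions.

**(a)** Every real contraction is a convex combination of orthogonal matrices, so we may assume that all edges carry orthogonal matrices. An orthogonal matrix maps a family of odd Majorana operators to another such family. The pointwise product of an odd number of such families, in disjoint copies, is again one, up to a constant phase. By induction, $\|\hat Y(f)\|=|f|$ for real $f$.

**(b)** The anticommutator of two odd words is a signed sum over pairs of letters, one from each word. In each term the two letters are deleted and their indices are identified. Number the copies according to the order of the remaining letters.

After lifting, reordering letters only changes a sign. The identified leaves create a path from the root of $Y$ to the root of $Y'$. The corresponding operator matrix is therefore a product
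$$D_0M_1D_1\cdots M_pD_p.$$
The $M_j$ are contractions. The $D_j$ are diagonal, and their entries are products of the lifted subtrees attached to the path. These are bounded by (a).

**(c)** The sum $X$ is an unrooted tree whose inner vertices have even degree. Cutting an edge leaves two rooted trees $Z,Z'$ of the kind above. Changing the matrix on that edge by $\dot M$ changes the lifted expression by
$$\pm\sum_{j,l}\dot M_{jl}\hat Z_j\hat Z'_l.$$
The singular value decomposition and (a) bound this by $C\|\dot M\|_1$.

Commuting $X$ with a generator deletes one leaf. What remains is a tree rooted at that leaf, which is bounded as in (a). Deleting a second leaf produces a path, which is bounded as in (b). ∎

## References

[Ara71] H. Araki. On quasifree states of CAR and Bogoliubov automorphisms. *Publ. RIMS* 6, 1970/71.

[ASS03] M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68, 2003.

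[BM88] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[BR] O. Bratteli, D. Robinson. *Operator Algebras and Quantum Statistical Mechanics*, vols. 1 and 2, 2nd ed. Springer.

[CKP24] É. Cancès, A. Kirsch, S. Perrin-Roussel. A mathematical analysis of IPT-DMFT. arXiv:2406.03384.

[CM23] H.-B. Chen, J.-C. Mourrat. On the free energy of vector spin glasses with non-convex interactions. arXiv:2311.08980.

[DS87] P. Diaconis, M. Shahshahani. The subgroup algorithm for generating uniform random variables. *Probab. Eng. Inform. Sci.* 1, 1987.

[FLS22] Z. Fan, Y. Li, S. Sen. TAP equations for orthogonally invariant spin glasses at high temperature. arXiv:2202.09325.

[FMWW26] Z. Fan, T. Misiakiewicz, L. Wang, G. G. Wen. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102.

[FPP25] S. Farhat, D. Périce, S. Petrat. Mean-field dynamics of the Bose–Hubbard model in high dimension. arXiv:2501.05304.

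[FW21] Z. Fan, Y. Wu. The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings. arXiv:2105.02797.

[GKKR96] A. Georges, G. Kotliar, W. Krauth, M. Rozenberg. Dynamical mean-field theory of strongly correlated fermion systems and the limit of infinite dimensions. *Rev. Mod. Phys.* 68, 1996.

[GY91] A. Georges, J. Yedidia. How to expand around mean-field theory using high-temperature expansions. *J. Phys. A* 24, 1991.

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[MFL+19] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard, L. Zdeborová. High-temperature expansions and message passing algorithms. *J. Stat. Mech.* 113301, 2019.

[Mor65] H. Mori. Transport, collective motion, and Brownian motion. *Prog. Theor. Phys.* 33, 1965.

[MV89] W. Metzner, D. Vollhardt. Correlated lattice fermions in $d=\infty$ dimensions. *Phys. Rev. Lett.* 62, 1989.

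[NS95] P. Neu, R. Speicher. Rigorous mean-field model for coherent-potential approximation: Anderson model with free random variables. *J. Stat. Phys.* 80, 1995.

[Ope26] OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.

[OW05] M. Opper, O. Winther. Expectation consistent approximate inference. *J. Mach. Learn. Res.* 6, 2005.

[PP95] G. Parisi, M. Potters. Mean-field equations for spin models with orthogonal interaction matrices. *J. Phys. A* 28, 1995.

[PW78] W. Pusz, S. Woronowicz. Passive states and KMS states for general quantum systems. *Commun. Math. Phys.* 58, 1978.

[SS72] J. Souček, V. Souček. Morse–Sard theorem for real-analytic functions. *Comment. Math. Univ. Carolinae* 13, 1972.

[SZ26] A. Schmidhuber, A. Zlokapa. Polynomial-time classical algorithms for mean-field models up to the glass transition. arXiv:2610.06807.
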